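# The Kernels That Admit a Stepping Stone in Coefficient Regularized Support Vector Machines Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Mercer kernel, the hypothesis error of support vector machines regression (SVMR) with $l^q$ coefficient regularization can be bounded by a stepping stone argument that assumes nothing about the marginal distribution. We determine how far this extends to indefinite kernels. On a domain of dimension at least two, a continuous symmetric kernel with linearly independent sections admits such an argument if and only if, up to sign, it is either a Mercer kernel or Lorentzian. The latter means that its diagonal is positive and each Gram matrix has exactly one positive eigenvalue. Lorentzian kernels, such as the multiquadric, have learning rates with no condition on the marginal. For the remaining kernels, the algorithm can be inconsistent even when the target is a multiple of one section. The proof rests on a sign rule for Gram determinants, which also gives the converse of Micchelli's nonsingularity criterion for radial basis functions.

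## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, let $\rho$ be a probability distribution on $X\times[-M,M]$ with marginal $\rho_X$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. Fix $0\le\varepsilon<M$. The $\varepsilon$-insensitive loss $V(y,t)=\max\{0,|y-t|-\varepsilon\}$ defines the errors

$$\mathscr E(f)=\int V(y,f(x))\,d\rho,\qquad \mathscr E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).\tag{1}$$

Write $\pi(f)$ for the truncation of $f$ to $[-M-\varepsilon,M+\varepsilon]$. Truncation increases neither error. The target $f^*$ is a minimizer of $\mathscr E$ with values in this interval.

By a *kernel* we mean any continuous function $K:X\times X\to\mathbb R$. Its *sections* are the functions $K_u=K(u,\cdot)$, and its *Gram matrix* at $\mathbf x\in X^m$ is $K[\mathbf x]=(K(x_i,x_j))_{i,j}$. It is a *Mercer kernel* if all its Gram matrices are symmetric and positive semidefinite. In that case $\mathscr H_K$ denotes its reproducing kernel Hilbert space [2], with norm $\|\cdot\|_K$.

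*Definition 1.* For $\alpha\in\mathbb R^m$ put $f_\alpha=\sum_i\alpha_iK_{x_i}$, and let $\mathscr H_{K,\mathbf z}$ be the space of these functions. Given $1\le q<\infty$ and $\lambda>0$, coefficient regularized SVMR returns $f_{\mathbf z,\lambda}=f_{\hat\alpha}$, where

$$\hat\alpha\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\mathscr E_{\mathbf z}(f_\alpha)+\lambda\sum_{i=1}^m|\alpha_i|^q\Big\}.\tag{2}$$

Problem (2) is convex for every kernel, which is one of its main attractions. The price is that only sections centered at sample points are available. Wu and Zhou [3] measured this price by a *hypothesis error*, taking as comparison class the absolutely summable combinations of arbitrary sections. For general kernels this error has been estimated by showing that the sample comes close to every point of $X$ [4–6]. That requires a lower bound on the marginal, such as the $L_\tau$ condition

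$$\rho_X(\{u:|u-x|<r\})\ge c_\tau r^\tau,\qquad x\in X,\ 0<r\le1.\tag{3}$$

Other analyses of indefinite kernels, for the least squares loss, assume a source condition for an integral operator built from $K$ and $\rho_X$ [7–9], or make assumptions on the spectrum of the Gram matrix [10]. These hypotheses also involve the marginal.

Tong, Chen, and Yang [1] showed that for Mercer kernels the hypothesis error can be bounded with no such assumption. Adapting an idea of [11], they used the classical SVMR solution as a stepping stone: it competes with all of $\mathscr H_K$, and its coefficients lie in a small box. In [1, Remark 19] they proposed extending the method to indefinite kernels. We ask for which kernels an extension is possible at all. The answer involves the following class.

*Definition 2.* A symmetric kernel $K$ is *Lorentzian* if $K(x,x)>0$ for all $x$ and every Gram matrix has exactly one positive eigenvalue.

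*Remark 3.* Up to normalization these are the kernels of hyperbolic type studied in [12]. They include the conditionally negative definite kernels with positive diagonal, such as the multiquadric $\sqrt{1+|x-u|^2}$ [13].

Our negative results use the following assumption on the input space:

$$X\text{ is infinite, and }X^{(k)}:=\{\mathbf x\in X^k:x_i\ne x_j\text{ for }i\ne j\}\text{ is connected for every }k.\tag{4}$$

Moving one point at a time shows that (4) holds for an infinite connected set that no finite set disconnects. Examples are spheres of dimension at least two and closures of connected open subsets of $\mathbb R^n$, $n\ge2$.

The main result is Theorem 16. Under (4), among symmetric kernels with linearly independent sections, the method of [1] extends to the Mercer kernels, the Lorentzian kernels, and their negatives. For every other such kernel, no algorithm with values in $\mathscr H_{K,\mathbf z}$ is consistent for all marginals. Section 2 constructs the stepping stones, and Section 3 proves the obstruction. Section 4 derives the classification and the learning rates. It ends with a characterization of the radial functions whose interpolation matrices are always nonsingular.

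## 2. Stepping Stones and Hypothesis Error

### 2.1. A Dual Criterion

We first isolate the property of the classical SVMR solution that is used in [1]. We allow the comparison space to come from a second kernel.

*Definition 4.* A Mercer kernel $G$ is a *stepping stone* for $K$ if, for all $m$, $\mathbf x\in X^m$, $\mu>0$, and $f\in\mathscr H_G$, there is $\alpha\in\mathbb R^m$ with

$$\max_i|\alpha_i|\le\frac1{4m\mu},\qquad \frac1m\sum_{j=1}^m|f(x_j)-f_\alpha(x_j)|\le\mu\|f\|_G^2.\tag{5}$$

It is *full* if all sections of $K$ belong to $\mathscr H_G$ and $\kappa_1:=\sup_u\|K_u\|_G<\infty$.

The constant $4$ is a normalization, since $G$ can be rescaled. Fullness excludes trivial choices such as $G=0$, and it ensures that $\mathscr H_G$ contains the comparison class of [3].

**Proposition 5.** *A Mercer kernel $G$ is a stepping stone for $K$ if and only if, for all $m$, $\mathbf x\in X^m$, and $c\in\mathbb R^m$,*

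$$c^TG[\mathbf x]c\le A_{\mathbf x}(c):=\sum_{i=1}^m|c_i|\,\big|(K[\mathbf x]c)_i\big|.\tag{6}$$

*Proof.* We have $\sum_jc_jf_\alpha(x_j)=\sum_i\alpha_i(K[\mathbf x]c)_i$. By the minimax theorem,

$$\min_{\|\alpha\|_\infty\le1/(4m\mu)}\frac1m\sum_j|f(x_j)-f_\alpha(x_j)|=\max_{\|c\|_\infty\le1/m}\Big\{\sum_jc_jf(x_j)-\frac1{4m\mu}\sum_i\big|(K[\mathbf x]c)_i\big|\Big\}.\tag{7}$$

Suppose that (6) holds. The reproducing property gives $\sum_jc_jf(x_j)\le\|f\|_G\sqrt{A_{\mathbf x}(c)}$. Since $|c_i|\le1/m$, the expression in braces is at most

$$\|f\|_G\sqrt{A_{\mathbf x}(c)}-\frac{A_{\mathbf x}(c)}{4\mu}\le\mu\|f\|_G^2 .$$

This proves (5).

Conversely, suppose that $G$ is a stepping stone, and let $|c_j|=1/m$ for all $j$. Take $f=\sum_jc_jG_{x_j}$ and $\mu=1/2$ in (7). Then

$$c^TG[\mathbf x]c-\tfrac12A_{\mathbf x}(c)\le\tfrac12c^TG[\mathbf x]c,$$

which is (6) for this $c$. Both sides of (6) are continuous and homogeneous of degree two in $c$. Neither changes when a point with integer coefficient $c_j$ is replaced by $|c_j|$ copies with coefficient $\operatorname{sgn}c_j$. Hence (6) holds for integer vectors, then for rational vectors, and then for all $c$. □

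### 2.2. Hypothesis Error Estimate

The quantity $A_{\mathbf x}(c)$ can be positive where the quadratic form $c^TK[\mathbf x]c$ vanishes. To exploit this we use a standard form of the reverse Cauchy–Schwarz inequality. Note that repeating a point does not change the number of positive eigenvalues of a symmetric Gram matrix.

**Lemma 6.** *Let $K$ be symmetric, and suppose that every Gram matrix has at most one positive eigenvalue. If $b^TK[\mathbf v]b=1$ and $\psi=\sum_jb_jK_{v_j}$, then $Q(x,u)=\psi(x)\psi(u)-K(x,u)$ is a Mercer kernel.*

*Proof.* Given $\mathbf x$ and $c$, put $\xi=\sum_ic_i\psi(x_i)$. On the vectors $(b,0)$ and $(0,c)$, the quadratic form of $K[(\mathbf v,\mathbf x)]$ has the matrix

$$\begin{pmatrix}1&\xi\\ \xi&c^TK[\mathbf x]c\end{pmatrix}.$$

This matrix cannot be positive definite. Therefore $c^TQ[\mathbf x]c=\xi^2-c^TK[\mathbf x]c\ge0$. □

**Theorem 7.** *(a) Let $K$ be any kernel and $w:X\to[-1,1]$ any function. If*

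$$G(x,u)=\tfrac12\{w(x)K(x,u)+w(u)K(u,x)\}$$

*is a Mercer kernel, then it is a stepping stone for $K$. In particular, a Mercer kernel is a full stepping stone for itself.*

*(b) Let $K$ be Lorentzian. Fix $o\in X$, and define $\psi$ and $\vartheta\in[0,1)$ by*

$$\psi=\frac{K_o}{\sqrt{K(o,o)}},\qquad \vartheta^2=1-\min_{x\in X}\frac{K(x,x)}{\psi(x)^2}.$$

*Then*

$$G(x,u)=\frac{1-\vartheta}{3}\,\{2\psi(x)\psi(u)-K(x,u)\}\tag{8}$$

*is a full stepping stone for $K$.*

*Proof.* For (a), we have $c^TG[\mathbf x]c=\sum_iw(x_i)c_i(K[\mathbf x]c)_i\le A_{\mathbf x}(c)$, and Proposition 5 applies.

For (b), Lemma 6 shows that $Q=\psi\otimes\psi-K$ is a Mercer kernel. Hence so is $G=\frac{1-\vartheta}3(\psi\otimes\psi+Q)$. Here $\vartheta$ is well defined and lies in $[0,1)$, because $\psi(x)^2\ge K(x,x)>0$ and $X$ is compact. Moreover, $Q(x,x)\le\vartheta^2\psi(x)^2$.

Given $\mathbf x$ and $c$, put

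$$\xi=\Big|\sum_jc_j\psi(x_j)\Big|,\qquad \zeta=(c^TQ[\mathbf x]c)^{1/2}.$$

We bound $A_{\mathbf x}(c)$ from below in two ways. First,

$$A_{\mathbf x}(c)\ge-c^TK[\mathbf x]c=\zeta^2-\xi^2.\tag{9}$$

Second, the Cauchy–Schwarz inequality for $Q$ gives $|(Q[\mathbf x]c)_i|\le\vartheta|\psi(x_i)|\zeta$. Thus $|(K[\mathbf x]c)_i|\ge|\psi(x_i)|(\xi-\vartheta\zeta)$. Since $\sum_i|c_i\psi(x_i)|\ge\xi$, we obtain

$$A_{\mathbf x}(c)\ge\xi(\xi-\vartheta\zeta),\tag{10}$$

an inequality that is trivial when $\xi<\vartheta\zeta$. Adding (9) to twice (10) yields

$$3A_{\mathbf x}(c)\ge\xi^2+\zeta^2-2\vartheta\xi\zeta\ge(1-\vartheta)(\xi^2+\zeta^2)=3c^TG[\mathbf x]c .$$

So $G$ is a stepping stone.

Finally, $K_u=\psi(u)\psi-Q_u$. By the theorem on sums of reproducing kernels [2], $K_u\in\mathscr H_G$ and

$$\|K_u\|_G^2\le\frac3{1-\vartheta}\{\psi(u)^2+Q(u,u)\}.$$

The right side is bounded on $X$. □

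**Corollary 8.** *If $G$ is a stepping stone for $K$, then for every sample, all $\lambda,\mu>0$, and all $f\in\mathscr H_G$,*

$$\mathscr E_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\sum_i|\hat\alpha_i|^q\le\mathscr E_{\mathbf z}(f)+\mu\|f\|_G^2+\frac{m\lambda}{(4m\mu)^q}.\tag{11}$$

*Proof.* Insert the vector from (5) into (2), and use that $V(y,\cdot)$ is $1$-Lipschitz. □

*Remark 9.* For $G=K$, inequality (11) gives [1, Theorem 7] with $4$ in place of $2$. By part (a), it remains true after an arbitrary antisymmetric kernel is added to $K$. The kernels $K$ and $-K$ have the same stepping stones. Nothing in this section uses (4).

## 3. Gram Determinants and Lower Bounds

### 3.1. A Sign Rule

In this subsection $X$ satisfies (4) but need not be compact, and $K$ need not be symmetric.

Call an integer $k\ge1$ *regular* if $\det K[\mathbf x]\ne0$ for every $\mathbf x\in X^{(k)}$. By (4), the determinant then has a constant sign $e_k\in\{-1,1\}$. We regard $0$ as regular, with $e_0=1$.

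If $K[\mathbf v]$ is invertible, define the Schur complement kernel

$$K^{\mathbf v}(x,u)=K(x,u)-\sum_{i,j}K(x,v_i)\,(K[\mathbf v]^{-1})_{ij}\,K(v_j,u).$$

For the empty tuple this is $K$. Block elimination gives

$$\det K^{\mathbf v}[\mathbf x]=\frac{\det K[(\mathbf v,\mathbf x)]}{\det K[\mathbf v]},\tag{12}$$

and, when $K^{\mathbf v}(t,t)\ne0$,

$$K^{(\mathbf v,t)}(x,u)=K^{\mathbf v}(x,u)-\frac{K^{\mathbf v}(x,t)K^{\mathbf v}(t,u)}{K^{\mathbf v}(t,t)}.\tag{13}$$

**Lemma 10.** *Suppose that $k$, $k+1$, $k+2$ are regular and $e_k\ne e_{k+2}$. Then $K^{\mathbf v}(x,u)$ has the sign $e_ke_{k+1}$ for every $(\mathbf v,x,u)\in X^{(k+2)}$.*

*Proof.* By (12), both $K^{\mathbf v}(x,x)$ and $K^{\mathbf v}(u,u)$ have the sign $e_ke_{k+1}$, and $\det K^{\mathbf v}[(x,u)]<0$. Thus

$$K^{\mathbf v}(x,u)K^{\mathbf v}(u,x)>K^{\mathbf v}(x,x)K^{\mathbf v}(u,u)>0 .$$

The continuous function $(\mathbf v,x,u)\mapsto K^{\mathbf v}(x,u)$ therefore has no zero on the connected set $X^{(k+2)}$, and its sign is constant. Being connected and infinite, $X$ has no isolated point. Letting $u\to x$ identifies the sign. □

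**Lemma 11.** *If $k\ge0$ and $k$, $k+1$, $k+2$, $k+3$ are regular, then $e_{k+1}=e_{k+3}$.*

*Proof.* Suppose that $e_{k+1}\ne e_{k+3}$. Replacing $K$ by $-K$ multiplies $e_j$ by $(-1)^j$ and preserves this supposition. We may therefore assume that $e_k=e_{k+1}$.

Choose $(\mathbf v,x_1,x_2,x_3)\in X^{(k+3)}$, and put

$$H=K^{\mathbf v}[(x_1,x_2,x_3)],\qquad \eta=e_ke_{k+2},\qquad B=\eta\operatorname{adj}H .$$

By (12), $H$ has positive diagonal entries and $\det H<0$. Its principal minors of order two have the sign $\eta$, so $B$ also has positive diagonal entries.

Let $\{i,j,l\}=\{1,2,3\}$. The formula for the adjugate and (13) give

$$B_{ij}=\eta\,(H_{il}H_{lj}-H_{ij}H_{ll})=-\eta\,H_{ll}\,K^{(\mathbf v,x_l)}(x_i,x_j).$$

By Lemma 10 with $k+1$ in place of $k$, the last factor has the sign $e_{k+1}e_{k+2}=\eta$. So all off-diagonal entries of $B$ are negative.

For matrices of order three, $\operatorname{adj}B=\operatorname{adj}(\operatorname{adj}H)=(\det H)H$. Consequently

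$$(\det H)\,H_{ij}=B_{il}B_{lj}-B_{ij}B_{ll}>0,$$

and hence

$$H_{ij}<0\qquad(i\ne j).\tag{14}$$

It follows that

$$\eta\det H=(HB)_{11}=H_{11}B_{11}+H_{12}B_{21}+H_{13}B_{31}>0 .$$

Thus $\eta=-1$, that is, $e_k\ne e_{k+2}$. Now Lemma 10 applies to $k$ itself and says that $H_{ij}$ has the sign $e_ke_{k+1}=1$. This contradicts (14). □

**Theorem 12.** *Assume (4), and suppose that all Gram matrices of $K$ at distinct points are nonsingular. Then, for one of the kernels $K$ and $-K$, the determinants of all these matrices, of all orders $k\geq 1$, have the same sign. If $K$ is symmetric, then $K$ or $-K$ is a strictly positive definite kernel or a Lorentzian kernel.*

*Proof.* Lemma 11 gives $e_1=e_3=\cdots$ and $e_2=e_4=\cdots$. A change of sign of $K$ reverses $e_1$ and preserves $e_2$, so we can arrange that $e_1=e_2$.

Let $K$ be symmetric. If all the determinants are positive, every Gram matrix at distinct points is positive definite. If all are negative, Gaussian elimination produces a negative first pivot followed by positive pivots. By the law of inertia, $-K$ is then Lorentzian. □

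*Remark 13.* The idea of moving points until a determinant changes sign goes back to Mairhuber's theorem [14], which rules out interpolation from a fixed space in several variables. His argument exchanges two points, and it says nothing about Gram determinants because they are invariant under exchanges. Lemma 10 applies connectedness to nonprincipal minors instead. In matrix terminology, Theorem 12 says that, up to sign, the Gram matrices are all $P$-matrices or all $N$-matrices [15].

### 3.2. The Effect of a Singular Gram Matrix

Let $X$ be compact again. Comparing $\hat\alpha$ with $0$ in (2) and applying Hölder's inequality gives, as in [1],

$$\sum_i|\hat\alpha_i|\le\Lambda:=m^{1-1/q}(M/\lambda)^{1/q}.\tag{15}$$

**Proposition 14.** *Suppose that $K[\mathbf u]c=0$ with $\mathbf u\in X^{(k)}$ and $c\ne0$. Let $f^*\in C(X)$ satisfy*

$$\|f^*\|_\infty\le\frac{M-\varepsilon}2,\qquad d:=\frac{|\sum_jc_jf^*(u_j)|}{\sum_j|c_j|}>0 .$$

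*Given $x$, let $y=f^*(x)\pm\varepsilon$ with equal probabilities, so that $\mathscr E(f^*)=0$.*

*(a) If $\rho_X$ is uniform on $\{u_1,\dots,u_k\}$, then almost surely, for all $m$ and all $f\in\mathscr H_{K,\mathbf z}$,*

$$\mathscr E(\pi(f))\ge\frac d{2k}.$$

*(b) Given $m,q,\lambda$, there are disjoint neighborhoods $U_j$ of $u_j$ with the following property. Whenever $\rho_X(U_j)\ge(1-\frac1{2m})/k$ for all $j$, we have $\mathscr E(\pi(f_{\mathbf z,\lambda}))\ge d/(8k)$ with probability at least $1/2$.*

*Proof.* For this conditional law, $\mathscr E(g)\ge\frac12\int|g-f^*|\,d\rho_X$ for every measurable $g$.

Each $f$ in the span of $K_{u_1},\dots,K_{u_k}$ satisfies $\sum_jc_jf(u_j)=0$. Hence $|f(u_j)-f^*(u_j)|\ge d$ for some $j$. Since $d\le\|f^*\|_\infty\le M/2$, the same holds for $\pi(f)$. This proves (a).

For (b), choose the $U_j$ so small that $K$ varies by at most $d/(4\Lambda)$ on each $U_i\times U_j$, and $f^*$ by at most $d/4$ on each $U_j$. With probability at least $1/2$, all sample points lie in $\bigcup_jU_j$. On this event, move each center of $f_{\mathbf z,\lambda}$ to the corresponding point of $\mathbf u$, and call the resulting function $f$. By (15), $|f_{\mathbf z,\lambda}(x)-f(u_j)|\le d/4$ for $x\in U_j$. The first part of the proof then gives $|\pi(f_{\mathbf z,\lambda})-f^*|\ge d/2$ throughout some $U_j$. This set has mass at least $1/(2k)$. □

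When $X$ is the closure of an open set, part (b) rules out a uniform rate even over marginals with smooth positive densities.

## 4. Sample Error and Learning Rate

### 4.1. Deriving the Classification

For a stepping stone $G$, put $\mathscr B_R=\{f\in\mathscr H_G:\|f\|_G\le R\}$ and $\kappa=\sup_x\sqrt{G(x,x)}$. We begin with a bound that needs no assumption on $\rho$.

**Proposition 15.** *Let $G$ be a full stepping stone for $K$, and take $\lambda=m^{q-1-(q+1)/6}$. Then for every $\rho$, every $m$, and every $f\in\mathscr H_G$,*

$$\mathbb E\,\mathscr E(\pi(f_{\mathbf z,\lambda}))\le\mathscr E(f)+\big(\|f\|_G^2+1+2\kappa\kappa_1M^{1/q}\big)m^{-1/6}.\tag{16}$$

*Proof.* Put $\mu=m^{-1/6}$, so that $\lambda=m^{q-1}\mu^{q+1}$. Taking expectations in (11) gives

$$\mathbb E\,\mathscr E_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathscr E(f)+\mu(\|f\|_G^2+1).$$

In (15) we have $\Lambda=M^{1/q}\mu^{-1-1/q}$. Hence $f_{\mathbf z,\lambda}\in\mathscr B_R$ with $R=\kappa_1M^{1/q}m^{1/3}$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality give

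$$\mathbb E\sup_{g\in\mathscr B_R}\{\mathscr E(g)-\mathscr E_{\mathbf z}(g)\}\le\frac{2R}m\,\mathbb E\Big\|\sum_i\sigma_iG_{x_i}\Big\|_G\le\frac{2\kappa R}{\sqrt m}.$$

Add the two bounds and use $\mathscr E(\pi(g))\le\mathscr E(g)$. □

**Theorem 16.** *Assume (4). Let $K$ be a symmetric kernel whose sections are linearly independent, and let $1\le q<\infty$. The following are equivalent.*

1. *$K$ or $-K$ is a Mercer kernel or a Lorentzian kernel.*
2. *$K$ has a full stepping stone.*
3. *There is a sequence $\lambda_m$ such that every finite combination $f$ of sections satisfies $\mathbb E\,\mathscr E(\pi(f_{\mathbf z,\lambda_m}))\le\mathscr E(f)+C_fm^{-1/6}$, with $C_f$ independent of $m$ and $\rho$.*
4. *For every finitely supported $\rho$ having a multiple of a section as a target, $\inf_{f\in\mathscr H_{K,\mathbf z}}\mathscr E(\pi(f))\to\mathscr E(f^*)$ in probability.*
5. *All Gram matrices of $K$ at distinct points are nonsingular.*

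*Proof.* Theorem 7 gives $1\Rightarrow2$, and Proposition 15 gives $2\Rightarrow3$. For $3\Rightarrow4$, take $f=f^*$ and apply Markov's inequality. Theorem 12 gives $5\Rightarrow1$.

It remains to prove $4\Rightarrow5$. Suppose that $K[\mathbf u]c=0$ with $\mathbf u\in X^{(k)}$ and $c\ne0$. By linear independence there is $v\in X$ with $\sum_jc_jK_{u_j}(v)\ne0$. By symmetry, $\sum_jc_jK_v(u_j)\ne0$. Proposition 14(a), applied to a small nonzero multiple $f^*$ of $K_v$, shows that statement 4 fails. □

Call a learning rule $\mathbf z\mapsto f_{\mathbf z}$ *universally consistent* if $\mathscr E(\pi(f_{\mathbf z}))\to\mathscr E(f^*)$ in probability for every $\rho$. For this property, linear independence need not be assumed.

**Corollary 17.** *Assume (4), and let $K$ be symmetric. If some rule with $f_{\mathbf z}\in\mathscr H_{K,\mathbf z}$ is universally consistent, then $K$ or $-K$ is a Mercer kernel or a Lorentzian kernel. Conversely, if $K$ is of this kind and its sections span a dense subspace of $C(X)$, then scheme (2) with $\lambda=m^{q-1-(q+1)/6}$ is universally consistent.*

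*Proof.* If a Gram matrix at distinct points is singular, we can choose a continuous $f^*$ as in Proposition 14, and part (a) excludes universal consistency. So the first assertion follows from Theorem 12.

For the converse, Theorem 7 and (16) give $\limsup_m\mathbb E\,\mathscr E(\pi(f_{\mathbf z,\lambda}))\le\mathscr E(f)$ for every $f$ in the span of the sections. This span is dense in $L^1_{\rho_X}$, on which $\mathscr E$ is continuous. □

*Example 18.* Lorentzian kernels satisfy $K(x,u)^2\ge K(x,x)K(u,u)$. Under (4), an indefinite symmetric kernel therefore cannot give universal consistency if this inequality fails for even one pair of points. This applies to $\max\{0,1-|x-u|^2\}$ and to $\max\{0,1-\|x-u\|_1\}$ whenever they are indefinite on $X$.

For a family that contains all three behaviors, let $X$ be a ball in $\mathbb R^n$, $n\ge2$, and put

$$K(x,u)=e^{-|x-u|^2}-t,\qquad t\in\mathbb R .$$

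The sections span a dense subspace of $C(X)$ for every $t$. Indeed, if a signed measure annihilates them, its convolution with the Gaussian is constant on $X$. By analyticity and decay the convolution vanishes on $\mathbb R^n$, so the measure is zero.

For $t\le0$ the kernel $K$ is Mercer, and for $t>1$ the kernel $-K$ is Lorentzian. For $0<t\le1$, $K$ is not Mercer, because the Gaussian space contains no nonzero constant [16, Corollary 4.44]. The other three possibilities are excluded by the diagonal and by pairs of nearby points. Thus scheme (2) can be made universally consistent exactly when $t\notin(0,1]$.

*Remark 19.* Neither linear independence nor (4) can be dropped from Theorem 16. Let $K_1,K_2$ be Mercer kernels of rank at least two that vanish outside $X_1\times X_1$ and $X_2\times X_2$, where $X_1$ and $X_2$ are disjoint. By Theorem 7(a) with $w=\pm1$, the kernel $K_1+K_2$ is a full stepping stone for $K_1-K_2$, although statement 1 fails. On the interval $[-1,1]$, the kernel $e^{-xu}$ satisfies statement 5 but not statement 1.

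We do not classify kernels on an interval. For nonsymmetric kernels we have the exact criterion (6), the sufficient condition of Theorem 7(a), and the sign rule of Theorem 12, but no structural classification.

### 4.2. Deriving Faster Rates

A full stepping stone also carries over the rates of [1]. Let $f_\mu$ minimize $\mathscr E(f)+\mu\|f\|_G^2$ over $\mathscr H_G$. We make the three assumptions of [1], with $G$ in place of $K$. For some $0<\beta\le1$, $0\le s\le1$, and $0<p<2$,

$$D(\mu):=\mathscr E(f_\mu)-\mathscr E(f^*)+\mu\|f_\mu\|_G^2\le c_\beta\mu^\beta\qquad(\mu>0),\tag{17}$$

$$\mathbb E\big[V(y,f(x))-V(y,f^*(x))\big]^2\le c_s[\mathscr E(f)-\mathscr E(f^*)]^s\qquad(\|f\|_\infty\le M+\varepsilon),\tag{18}$$

$$\log\mathscr N(\mathscr B_1,r)\le c_pr^{-p}\qquad(r>0).\tag{19}$$

Here $\mathscr N(\mathscr B_1,r)$ is the supremum, over all empirical measures on $X$, of the $L^2$ covering number of $\mathscr B_1$ at radius $r$. We quote [1, Lemma 12 and Proposition 14], with the constants merged.

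**Lemma 20.** *Assume (18) and (19). There is a constant $C$ such that, for all $m$, all $\mu,R>0$, and all $t\ge1$, the following hold with confidence $1-3e^{-t}$. First,*

$$\mathscr E_{\mathbf z}(f_\mu)-\mathscr E_{\mathbf z}(f^*)+\mu\|f_\mu\|_G^2\le2D(\mu)+Ct\Big\{\frac1m\sqrt{\frac{D(\mu)}\mu}+m^{-\frac1{2-s}}\Big\}.\tag{20}$$

*Second, for all $f\in\mathscr B_R$,*

$$\mathscr E(\pi(f))-\mathscr E(f^*)\le2[\mathscr E_{\mathbf z}(\pi(f))-\mathscr E_{\mathbf z}(f^*)]+C\Big\{\Big(\frac{R^p}m\Big)^{\frac2{4-2s+ps}}+\Big(\frac{R^p}m\Big)^{\frac2{2+p}}+t\,m^{-\frac1{2-s}}\Big\}.\tag{21}$$

**Theorem 21.** *Let $G$ be a full stepping stone for $K$; for instance, let $K$ be Lorentzian and $G$ be given by (8). Assume (17)–(19), and put*

$$\gamma=\min\Big\{\frac2{1+\beta},\ \frac{2q}{(4-2s+ps)\beta q+2p(\beta+q)}\Big\},\qquad \lambda=m^{q-1-\gamma(\beta+q)} .$$

*Then for every $0<\delta<1$, with confidence $1-\delta$,*

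$$\mathscr E(\pi(f_{\mathbf z,\lambda}))-\mathscr E(f^*)\le C\log\frac3\delta\;m^{-\beta\gamma}.\tag{22}$$

*The constant $C$ is independent of $m$ and $\delta$. It depends on $\rho$ only through the parameters in (17) and (18).*

*Proof.* Put $\mu=m^{-\gamma}$ and $t=\log(3/\delta)$. The last term of (11) equals $4^{-q}\mu^\beta$. By (15), $f_{\mathbf z,\lambda}\in\mathscr B_R$ with $R=\kappa_1M^{1/q}\mu^{-1-\beta/q}$. The definition of $\gamma$ gives

$$m^{-1}\le\mu^{(1+\beta)/2},\qquad m^{-1}\le\mu^{\beta(4-2s+ps)/2+p(1+\beta/q)}\le\mu^{\beta(2-s)} .$$

Hence (11) with $f=f_\mu$, together with (17) and (20), yields

$$\mathscr E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))-\mathscr E_{\mathbf z}(f^*)\le Ct\mu^\beta .$$

Also $R^p/m\le C\mu^{\beta(4-2s+ps)/2}$ and $4-2s+ps\ge2+p$. So each term in the braces of (21) is at most $Ct\mu^\beta$, and (22) follows. □

*Remark 22.* The exponent in (22) is that of [1, Theorem 17], and we do not claim that it is optimal. What is new is that it holds for indefinite kernels without (3). For the multiquadric, the kernel (8) is infinitely differentiable on $\mathbb R^n\times\mathbb R^n$, so (19) holds for every $p>0$ [17]. Every absolutely summable combination $f^*$ of sections satisfies (17) with $\beta=1$. Under (18), such targets are therefore learned at the rate $m^{-1/(2-s)+\varsigma}$ for every $\varsigma>0$, whatever the marginal and wherever their centers lie in $X$.

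We close by comparing the sign rule with the classical theory of radial interpolation. Let $\phi$ be continuous on $[0,\infty)$, and put $K(x,u)=\phi(|x-u|)$ on $\mathbb R^n$. Call $\phi$ *unisolvent* if $K[\mathbf x]$ is nonsingular for every tuple of two or more distinct points. Call it *strictly conditionally negative definite* if $c^TK[\mathbf x]c<0$ for every such tuple and every $c\ne0$ with $\sum_ic_i=0$. The following criterion is due to Micchelli [13], who extended Schoenberg's result on distance matrices [18].

**Proposition 23.** *The function $\phi$ is unisolvent if $\phi$ or $-\phi$ has one of the following properties:*

*(a) it is strictly positive definite;*

*(b) it is strictly conditionally negative definite and nonnegative at $0$.*

The characterization of all unisolvent functions is described as open in [19, Chapter 3], and we know of no later solution. For $n\ge2$, Lemma 11 shows that the classical list is complete.

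**Theorem 24.** *Let $n\ge2$. If $\phi$ is unisolvent on $\mathbb R^n$, then $\phi$ or $-\phi$ satisfies (a) or (b) of Proposition 23.*

*Proof.* Assume that neither $\phi$ nor $-\phi$ satisfies (a). We first show that, after a change of sign,

$$\phi(0)\ge0,\quad\phi(r)>0\text{ for }r>0,\quad\text{and every Gram matrix has at most one positive eigenvalue.}\tag{23}$$

If $\phi(0)\ne0$, Theorem 12 lets us assume that $K$ is Lorentzian. Then $\phi(r)^2\ge\phi(0)^2>0$, and (23) follows by continuity.

If $\phi(0)=0$, the determinants of order two are $-\phi(r)^2\neq 0$. So $e_2=-1$, and we may assume that $\phi>0$ on $(0,\infty)$. A determinant of order three is twice a product of three positive values of $\phi$, so $e_3=1$. At the four points $(\pm t,0)$ and $(0,\pm1)$ of a plane, the determinant is

$$\phi(2t)\phi(2)\Big\{\phi(2t)\phi(2)-4\phi\big(\sqrt{1+t^2}\big)^2\Big\}.$$

This is negative for small $t>0$, so $e_4=-1$. Lemma 11, used for $k\ge2$, now gives $e_k=(-1)^{k-1}$ for all $k\ge2$. A block of order two has one eigenvalue of each sign, and each further point contributes a negative pivot. This proves (23).

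Next we bound the growth of $\phi$. Among the eigenvalues of the Gram matrix of a square of side $r$ are

$$\phi(0)+2\phi(r)+\phi(\sqrt2r)\quad\text{and}\quad\phi(0)-2\phi(r)+\phi(\sqrt2r).$$

The first is positive, so the second is not. Thus $\phi(\sqrt2r)\le2\phi(r)$, and hence $\phi(r)=O(r^2)$ as $r\to\infty$. It follows that

$$I(R):=\int_{|x|\le R}\phi(|x|)\,dx=O(R^{n+2}).\tag{24}$$

Suppose now that $\sum_jb_j=0$ and $b^TK[\mathbf v]b=1$ for some $\mathbf v$ and $b$. Let $\psi$ and $Q$ be as in Lemma 6, whose proof does not use compactness. Since $Q(x,x)\le\psi(x)^2$, the Cauchy–Schwarz inequality gives

$$\phi(|x-u|)=\psi(x)\psi(u)-Q(x,u)\le2|\psi(x)\psi(u)| .$$

By (23), $\psi$ has no zero. Replacing $b$ by $-b$ if necessary, we have $\psi>0$ and $\psi(x)\ge\phi(|x|)/(2\psi(0))$.

Take $L>\max_j|v_j|$ and $R>L$. The integral of each $K_{v_j}$ over $\{|x|\le R\}$ lies between $I(R-L)$ and $I(R+L)$. Since $\sum_jb_j=0$,

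$$\frac{I(R-L)}{2\psi(0)}\le\int_{|x|\le R}\psi(x)\,dx\le\|b\|_1\{I(R+L)-I(R-L)\}.$$

So $I(R+L)\ge(1+\eta)I(R-L)$ for a fixed $\eta>0$ and all $R>L$. Then $I$ grows exponentially, contrary to (24). We conclude that $b^TK[\mathbf v]b\le0$ whenever $\sum_jb_j=0$.

Finally, suppose that equality holds for some distinct points $v_j$ and some $b\ne0$ with $\sum_jb_j=0$. Put $g=\sum_jb_jK_{v_j}$. The form is negative semidefinite on coefficient vectors with sum zero. Apply its Cauchy–Schwarz inequality to $b$ and to the vector with coefficients $1,-1$ at two arbitrary points $x,u$. This gives $g(x)=g(u)$, so $g$ is constant. For every $h\in\mathbb R^n$, therefore,

$$\sum_jb_jK_{v_j}-\sum_jb_jK_{v_j+h}=g-g(\cdot-h)=0 .$$

For large $|h|$ the points $v_j$ and $v_j+h$ are all distinct, and their Gram matrix is singular. This contradicts unisolvence, so $\phi$ satisfies (b). □
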